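# How Many Appearances of a Species Must Be Recorded? Minimax Extrapolation under the ρ-appearance Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\rho$-appearance design of Li and Li, the recording of a species ends at its $\rho$th appearance. We determine what this costs when the expected species accumulation curve of a mixed Poisson partition process is extrapolated to a fixed multiple $T>1$ of the survey length. Over all processes with expected sample size at most $n$, the minimax root mean squared error is $n^{1-\alpha(\kappa,T)}$ up to powers of $\log n$, uniformly in $\rho$, where $\kappa=(\rho-1)/\log n$. The exponent $\alpha$ is given by an obstacle problem in a half-plane, which we solve explicitly when $T\le2$ or $\kappa\le\kappa_2\approx0.332$. We then find the smallest $\rho$ that matches the complete survey up to powers of $\log n$. For $T\le 2$ it is asymptotic to $\kappa_T\log n$, with $\kappa_T$ the root of an explicit equation. For every $T>2$ it is asymptotic to $\log n\,(\log\log n)^2/(4\pi^2)$.

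**MSC:** Primary 62C20; secondary 62P10, 31A05.

**Keywords:** Minimax lower bound, Obstacle problem, Power law, Species accumulation curve, Survey design, Unseen species.

## 1. Introduction

A survey is often used to forecast what a longer survey would find. The question arises for the species of a community [5] and for the vocabulary of an author [3]. Much of the recording effort goes to abundant species, which seem to say little about the unseen ones. It is therefore natural to ask how early their recording can be stopped.

Li and Li [6] formalized this idea within their mixed Poisson partition process (MPPP). An MPPP is specified by a species intensity measure $\nu$ on $[0,\infty)$. The positive rates of the species form a Poisson process with intensity $\nu(d\lambda)/\lambda$, and each species appears according to a Poisson process with its own rate. An atom of $\nu$ at zero produces species that appear only once. We take the survey period to be $[0,1]$, so that $\Lambda=\nu([0,\infty))$ is the expected number of individuals. Let $N_k(t)$ be the number of species seen exactly $k$ times by time $t$, and let $N_+(t)=\sum_{k\ge1}N_k(t)$. The expected species accumulation curve (ESAC) is

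$$\psi(t)=E(N_+(t))=\int\frac{1-e^{-\lambda t}}{\lambda}\,\nu(d\lambda).$$

The *$\rho$-appearance design* reports $N_1(1),\dots,N_{\rho-1}(1)$ and, for every other recorded species, the time of its $\rho$th appearance. The case $\rho=1$ gives the empirical accumulation curve, and $\rho=\infty$ gives all the frequency counts. Li and Li derived the likelihood, examined one parametric model by simulation, and left the tradeoff between $\rho$ and accuracy as a problem for future work. We determine this tradeoff, up to logarithmic factors, for nonparametric estimation of $\psi(T)$ with fixed $T>1$.

Say that an error of order $n^{1-\alpha}$ from a sample of size $n$ has exponent $\alpha$. With all the counts, the Good–Toulmin estimator [5] has exponent $1/2$ for $T\le2$. For $T>2$, Orlitsky, Suresh and Wu [10] obtained the exponent $\frac12\log_3\frac{T+1}{T-1}$ with an estimator that uses only about $\frac12\log_3n\approx0.455\log n$ counts. Polyanskiy and Wu [11] proved that the optimal exponent with all the counts is $\min\{1/2,1/T\}$, and Eriksson [4] improved the logarithmic factor in their upper bound. These papers treat a fixed population.

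At the other extreme, Brown and Grabovsky [1] showed that a completely monotone function known to relative precision $\epsilon$ on $[0,1]$ is determined at $T$ to precision about $\epsilon^{(2/\pi)\arcsin(1/T)}$. This is the deterministic counterpart of $\rho=1$, with $\epsilon=n^{-1/2}$.

We do not claim these two endpoint exponents as new. Our contribution is the whole transition between them and the thresholds that it implies. To our knowledge, no lower bound describing this dependence on $\rho$ was available. One consequence is that, for $T>2$, no estimator based on $O(\log n)$ appearances per species attains the optimal exponent.

Section 2 describes the experiment. Section 3 defines the exponent and states the minimax rate. Section 4 gives the explicit formula, and Section 5 gives the thresholds for $\rho$. Section 6 is a discussion. The proofs are in the appendices.

## 2. The Design and Its Response to Power Laws

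Write $m=\rho-1$. The data form a Poisson process on the disjoint union $\mathcal X$ of $\{1,\dots,m\}$ and $(0,1]$, with one point for each recorded species (see [6]). The second part is absent when $m=\infty$. Integrals over $\mathcal X$ use counting measure on the first part and Lebesgue measure on the second. The intensity is $Q_\nu=\int Q_\lambda\,\nu(d\lambda)$, where

$$Q_\lambda(k)=\frac{\lambda^{k-1}e^{-\lambda}}{k!}\quad(1\le k\le m),\qquad Q_\lambda(r)=\frac{(\lambda r)^me^{-\lambda r}}{m!}\quad(0<r\le1).$$

**Definition:** (Minimax error) With the infimum taken over all estimators based on the $\rho$-appearance design, let

$$R_n(\rho,T)=\inf_{\hat\psi}\ \sup_{\nu:\,\Lambda\le n}\Big[E_\nu\big(\hat\psi-\psi(T)\big)^2\Big]^{1/2}.$$

This quantity is nonincreasing in $\rho$. Indeed, given the data, the earlier appearance times of a species are independent and uniform over its recording period, whatever $\nu$ is. The data for a smaller $\rho$ can therefore be simulated.

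A *linear estimator* is the sum of a real function $g$ over the observed points. Its variance is $\int_{\mathcal X}g^2Q_\nu$, and its bias is $-\int\beta_g\,d\nu$, where

$$\beta_g(\lambda)=J(\lambda)-\int_{\mathcal X}gQ_\lambda,\qquad J(\lambda)=\frac{1-e^{-\lambda T}}{\lambda}.$$

For $-1<p<0$, the measure $\lambda^{-p-1}d\lambda/\Gamma(-p)$ defines the MPPP with the power law ESAC $t^{p+1}/(p+1)$. Under this MPPP, the mean of the linear estimator is

$$H_g(p)=\sum_{k=1}^m\frac{g(k)}{k}\gamma_{k-1}(p)+\gamma_m(p)\int_0^1g(r)r^p\,dr,\qquad \gamma_k(p)=\frac1{k!}\prod_{j=0}^{k-1}(j-p).\tag{2.1}$$

We use (2.1) for complex $p$ as well. If $-1<\operatorname{Re}p<0$ and $H_{|g|}(\operatorname{Re}p)<\infty$, Fubini's theorem gives

$$\int_0^\infty\beta_g(\lambda)\lambda^{-p-1}d\lambda=\Gamma(-p)\frac{T^{p+1}}{p+1}\big(1-G(p)\big),\qquad G(p)=\frac{p+1}{T^{p+1}}H_g(p).\tag{2.2}$$

Thus $G$ is the ratio of the mean to the target along the power laws. Small bias forces $G$ to be close to one on a segment of the imaginary axis. Small variance restricts the growth of $G$ to the right of that axis.

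## 3. Extrapolation Exponent

Let $\Pi=\{z=x+iy:x>0\}$. The growth of the polynomials $\gamma_k$ is described by

$$b_\kappa(z)=\int_0^\kappa\log^+\Big|1-\frac zs\Big|\,ds,\qquad(0\le\kappa\le\infty).$$

**Definition:** (Extrapolation exponent) A subharmonic function $V$ on $\Pi$ is *$\kappa$-admissible* if

$$V\le\tfrac12+b_\kappa\ \text{ on }\Pi,\qquad\limsup_{z\to iy}V(z)\le\tfrac\pi2|y|\ \text{ for all real }y.$$

Let $U_\kappa$ be the pointwise supremum of the $\kappa$-admissible functions. Set

$$A(\kappa,T)=\sup_{\sigma>0}\{U_\kappa(\sigma)-\sigma\log T\},\qquad\alpha(\kappa,T)=\min\{1/2,A(\kappa,T)\}.$$

These quantities are nondecreasing in $\kappa$. Appendix A shows that $\alpha(\infty,T)=\min\{1/2,1/T\}$.

**Proposition 1:** *For each $T>1$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\rho\in\{1,2,\dots,\infty\}$,*

$$(\log n)^{-C}\,n^{1-\alpha(\kappa,T)}\le R_n(\rho,T)\le(\log n)^{C}\,n^{1-\alpha(\kappa,T)},\qquad\kappa=\frac{\rho-1}{\log n}.$$

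The two bounds are proved in Appendices D and E. The bias constrains $1-G$, while the variance constrains $G$. The derivative $G'$ inherits both constraints, and so it yields an admissible function. Conversely, from an admissible function we construct a derivative of constant sign on the real axis. We integrate it and read off the estimator from Newton's interpolation formula.

Several ingredients come from earlier work. The duality between two-point bounds and linear estimators follows Polyanskiy and Wu [11], who build on Donoho and Liu [2]. Mellin analysis of the Laplace transform is classical [7], and $b_\infty$ is the growth function from the theory of Newton series [8].

Proposition 1 also holds for predicting the random number $N_+(T)-N_+(1)$ of new species. Since $N_+(1)$ is observed, the two minimax errors differ by at most $\sqrt{nT}$. Both are at least a constant times $\sqrt n$: use Appendix D for estimation and $\nu=n\delta_0$ for prediction.

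## 4. Explicit Form of the Exponent

For $0\le\kappa<\infty$, define $\tau=\tau(\kappa)$ by

$$\int_0^\tau\arctan(y/\kappa)\,dy=\tfrac12,$$

with $\arctan(y/0)=\pi/2$. For $\sigma>0$ let

$$P_\kappa(\sigma)=\frac12+(\sigma+\kappa)\log(\sigma+\kappa)-\sigma\log\sigma-\kappa\log\kappa-\frac2\pi\int_0^\tau\arctan\frac y\kappa\,\arctan\frac y\sigma\,dy,\tag{4.1}$$

and put $A^\circ(\kappa,T)=\max_{\sigma>0}\{P_\kappa(\sigma)-\sigma\log T\}$.

**Proposition 2:** *Let $T>1$.*

**a.** *As $\kappa$ runs over $[0,\infty)$, $A^\circ(\kappa,T)$ increases continuously and strictly from $\pi^{-1}\arcsin(1/T)$ to infinity. In particular, for $1<T\le2$ there is a unique $\kappa_T$ with $A^\circ(\kappa_T,T)=1/2$.*

**b.** *If $\kappa$ is finite, and either $T\le2$ or $\kappa\le\kappa_2$, then $\alpha(\kappa,T)=\min\{1/2,A^\circ(\kappa,T)\}$.*

The proof is in Appendix B. It follows that recording $o(\log n)$ appearances per species gives the same exponent as recording only the first.

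Numerical quadrature gives $\kappa_2\approx0.332$. For $T=3$, the exponent rises from about $0.108$ at $\kappa=0$ to about $0.320$ at $\kappa=\kappa_2$, whereas the complete survey has exponent $1/3$. No proof uses these decimal values.

## 5. Choice of ρ

When $T>2$, the remaining gap in the exponent closes rapidly as $\kappa$ grows, but it never vanishes.

**Proposition 3:** *For each $T>2$ there are positive constants $c$ and $C$ such that, for $1\le\kappa<\infty$,*

$$c\,\kappa^{-1/2}e^{-2\pi\sqrt\kappa}\le\frac1T-\alpha(\kappa,T)\le C\,\kappa^{-1/2}e^{-2\pi\sqrt\kappa}.$$

The proof is in Appendix C.

**Definition:** (Nearly lossless design) A sequence $\rho_n$ is *nearly lossless for $T$* if there is a constant $C$ such that $R_n(\rho_n,T)\le(\log n)^CR_n(\infty,T)$ for all large $n$.

**Proposition 4:**

**a.** *For $1<T\le2$, a sequence $\rho_n$ is nearly lossless if and only if, for some constant $C$ and all large $n$,*

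$$\rho_n\ge\kappa_T\log n-C\log\log n.$$

**b.** *For $T>2$, it is nearly lossless if and only if, for some constant $C$ and all large $n$,*

$$\rho_n\ge\frac{\log n}{4\pi^2}\,\big(\log\log n-2\log\log\log n-C\big)^2.$$

The proof is in Appendix F. The class of sequences described in (b) is the same for every $T>2$.

## 6. Discussion

The accuracy of the $\rho$-appearance design is governed by $\rho/\log n$, and its behavior changes at $T=2$. Up to a doubling of the survey, a finite multiple of $\log n$ appearances recovers the error $\sqrt n$ up to logarithmic factors. Beyond a doubling, every finite multiple loses a power of $n$. The optimal exponent is then recovered exactly when $\rho/\log n\to\infty$.

These are asymptotic worst-case statements. They do not conflict with the small loss that Li and Li observed at $\rho=4$ in a Poisson-lognormal model. We have not determined the powers of $\log n$, and we have no closed form for $\alpha$ when $T>2$ and $\kappa_2<\kappa<\infty$. The estimator in Appendix E depends on $n$ and relies on an existence theorem, so a practical version remains to be developed.

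## Appendix A. Preliminary Estimates

In the appendices, $\ell=\log n$. The letters $c,C$ denote positive constants that depend only on $T$ and may change from line to line, and $n$ is large in terms of $T$.

We use two standard facts [12].

* *Phragmén–Lindelöf principle.* A subharmonic function on $\Pi$ that is at most $O(\log(2+|z|))$ and has nonpositive upper limits on the imaginary axis is nonpositive.
* *Gluing.* Let $V_0$ be subharmonic on $\Pi$ and $V_1$ on an open subset $\Omega$. If $\limsup V_1\le V_0$ on $\partial\Omega\cap\Pi$, then replacing $V_0$ by $\max\{V_0,V_1\}$ in $\Omega$ preserves subharmonicity.

**The obstacle.** The function $b_\kappa$ is subharmonic, and $\ell b_\kappa(p/\ell)=b_{\kappa\ell}(p)$. Since $|1-tz|^2$ is convex in $t$ and equals one at $t=0$, the integrand $\log^+|1-z/s|$ is nonincreasing in $s$. It is positive exactly when $s<|z|^2/(2x)$. Differentiation gives

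$$\partial_xb_\kappa-i\,\partial_yb_\kappa=\log w,\qquad w=\frac z{z-s_0},\quad s_0=\min\Big\{\kappa,\frac{|z|^2}{2x}\Big\}.\tag{A.1}$$

Here $|w-1|\le1$ and $|w|\ge|z|/(|z|+s_0)$. Hence

$$-\log\Big(1+\frac{|z|}{2x}\Big)\le\partial_xb_\kappa\le\log2,\qquad0\le\operatorname{sign}(y)\,\partial_yb_\kappa\le\frac\pi2.\tag{A.2}$$

Equation (A.1) also shows that $b_\kappa$ is concave on the positive real axis. For $\kappa=\infty$ we have $w=2x/z$, and homogeneity gives

$$b_\infty(z)=x\log(2x/|z|)+y\arg z,\qquad\partial_yb_\infty=\arg z,\qquad\Delta b_\infty=1/x.$$

Each $b_\kappa$ is continuous on $\overline\Pi$, and $b_\infty(iy)=\pi|y|/2$. Integration of (A.2) gives, uniformly in $m$,

$$|b_m(p)-b_m(q)|\le C\log(2+|p|),\qquad(p,q\in\overline\Pi,\ |p-q|\le3).\tag{A.3}$$

On the imaginary axis,

$$\varphi_\kappa(y):=\frac\pi2|y|-b_\kappa(iy)=\int_0^{|y|}\arctan(t/\kappa)\,dt.\tag{A.4}$$

**The envelope.** Let $\theta(x)=x-x\log(2x)$ for $x\le1/2$, and $\theta(x)=1/2$ otherwise. The function $b_\infty+\theta$ is $C^1$ with Laplacian $\mathbf 1\{x>1/2\}/x$, and it is $\infty$-admissible.

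For any admissible $V$, the difference $V-b_\infty-\theta$ is nonpositive for $x\ge1/2$. In the strip $0<x<1/2$ it is subharmonic and bounded above, with nonpositive boundary limits. It is therefore nonpositive there too. Thus

$$U_\kappa\le U_\infty=b_\infty+\theta,\qquad U_\infty(z)=x\log(e/|z|)+y\arg z\quad(x\le1/2).\tag{A.5}$$

Since $U_\infty(\sigma)=1/2+\sigma\log2$ for $\sigma\ge1/2$, we obtain $\alpha(\infty,T)=\min\{1/2,1/T\}$.

If $V$ is admissible and $t$ is real, then $V(z+it)-\pi|t|/2$ is admissible by (A.2). Therefore

$$U_\kappa(x+iy)\le A(\kappa,T)+x\log T+\pi|y|/2.\tag{A.6}$$

**The polynomials.** For $\operatorname{Re}p\ge0$, $0\le\eta\le1/8$ and integers $0\le k\le m$,

$$|\gamma_k(p-\eta)|\le C(1+|p|)(k+1)^{-7/8}e^{b_m(p)}.\tag{A.7}$$

To see this for $k\ge1$, write

$$\gamma_k(p-\eta)=\frac{\eta-p}k\prod_{j=1}^{k-1}\Big(1+\frac\eta j\Big)\Big(1-\frac p{j+\eta}\Big),$$

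and use the monotonicity of $\log^+|1-p/s|$.

In the other direction, let $m<\infty$, $p'=p+1/2$ and $\operatorname{Re}p'\ge0$. Suppose that either $k<m$ and $|p-k|=k+1/2$, or $k=m$ and $|p'-m|\ge m$. Then

$$e^{b_m(p')}\le C(m+1)(1+|p|)\,|\gamma_k(p)|.\tag{A.8}$$

Indeed,

$$\gamma_k(p)=\gamma_k(-1/2)\prod_{j=0}^{k-1}\Big(1-\frac{p'}{j+1/2}\Big),\qquad\gamma_k(-1/2)\ge\frac1{2k+1}.$$

In both cases every factor in the product has modulus at least one, and $b_m(p')\le b_{k+1/2}(p')$. By monotonicity, the logarithm of the modulus of the product is at least $b_{k+1/2}(p')-b_{1/2}(p')$. Finally, $b_{1/2}(p')\le1+\log(1+|p'|)$.

## Appendix B. Proof of Proposition 2

Let $P_\kappa(z)$ be the Poisson integral in $\Pi$ of

$$u_\kappa(y)=\min\{\pi|y|/2,\ 1/2+b_\kappa(iy)\}=1/2+b_\kappa(iy)-(1/2-\varphi_\kappa(y))_+.$$

The Poisson integral of $b_\kappa(iy)$ is $\int_0^\kappa\log|1+z/s|\,ds$. Integrating the last term by parts and using (A.4), we find that $P_\kappa(\sigma)$ is given by (4.1). Also $0\le P_\kappa(z)=O(\log(2+|z|))$. The Phragmén–Lindelöf principle gives $U_\kappa\le P_\kappa$.

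(a) For $\kappa=0$ we have $\tau=1/\pi$ and

$$P_0(\sigma)=\tau\arctan(\sigma/\tau)+\tfrac\sigma2\log(1+\tau^2/\sigma^2).$$

The maximizer is $\sigma=\tau/\sqrt{T^2-1}$, which gives $A^\circ(0,T)=\pi^{-1}\arcsin(1/T)>0$.

The function $P_\kappa(\sigma)-\sigma\log T$ is jointly continuous and nondecreasing in $\kappa$. It tends to $0$ as $\sigma\to0$ and to $-\infty$ as $\sigma\to\infty$. For bounded $\kappa$ its maximizers thus stay in a compact subset of $(0,\infty)$, and $A^\circ$ is continuous.

We have $\partial_\kappa u_\kappa(y)=\frac12\log(1+y^2/\kappa^2)\mathbf 1\{|y|>\tau\}$ almost everywhere. Hence $\partial_\kappa P_\kappa(\sigma)$ lies between two positive constants on compact subsets of $(0,\infty)^2$. It follows that

$$A^\circ(\kappa',T)-A^\circ(\kappa,T)\asymp\kappa'-\kappa\tag{B.1}$$

for $\kappa<\kappa'$ in any fixed compact subset of $(0,\infty)$. As $\kappa\to\infty$, $u_\kappa$ increases to $\pi|y|/2$, whose Poisson integral is infinite. This proves (a).

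(b) Let $\kappa\le\kappa_2$. We show that $P_\kappa$ is admissible. The derivative $u_\kappa'$ is odd and lies in $[0,\pi/2]$ on $(0,\infty)$. Comparison with the Poisson integral of $\frac\pi2\operatorname{sign}(y)$ gives $\partial_yP_\kappa\le\arg z=\partial_yb_\infty$ for $y>0$. Both $P_\kappa$ and $b_\infty$ are even in $y$, so

$$P_\kappa(z)-b_\infty(z)\le P_\kappa(x)-x\log2\le A^\circ(\kappa,2)\le1/2.$$

On the disc $|z-\kappa|\le\kappa$ we have $b_\kappa=b_\infty$, and hence $P_\kappa\le1/2+b_\kappa$. Outside this disc $b_\kappa$ is harmonic. Thus $(P_\kappa-b_\kappa-1/2)_+$ is subharmonic on $\Pi$, and it vanishes by the Phragmén–Lindelöf principle. Consequently $U_\kappa=P_\kappa$, and $A(\kappa,T)=A^\circ(\kappa,T)$ for every $T>1$.

If $T\le2$ and $\kappa>\kappa_2$, monotonicity shows that both $A(\kappa,T)$ and $A^\circ(\kappa,T)$ are at least $A^\circ(\kappa_2,2)=1/2$. This completes the proof. $\Box$

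## Appendix C. Proof of Proposition 3

**Lower bound on the gap.** Let $V$ be $\kappa$-admissible. In the strip $0<x<1/2$, the function $V-U_\infty$ is subharmonic and nonpositive. Its upper limit at $iy$ is at most $1/2-\varphi_\kappa(y)$.

From (A.4), $\varphi_\kappa(y)\ge y^2/(2\kappa)-y^4/(12\kappa^3)$. Evaluating at $y=\sqrt\kappa+1$ and using monotonicity, we get

$$\varphi_\kappa(y)-\frac12\ge\frac1{\sqrt\kappa}-\frac5{6\kappa}\ge\frac1{6\sqrt\kappa},\qquad(y\ge\sqrt\kappa+1).$$

The Poisson kernel of the strip now gives, for $0<\sigma<1/2$,

$$U_\infty(\sigma)-U_\kappa(\sigma)\ge\frac1{6\sqrt\kappa}\int_{\sqrt\kappa+1}^\infty\frac{\sin2\pi\sigma}{\cosh2\pi y-\cos2\pi\sigma}\,dy\ge c\,\kappa^{-1/2}e^{-2\pi\sqrt\kappa}\sin2\pi\sigma.$$

The concave function $U_\infty(\sigma)-\sigma\log T$ attains its maximum $1/T$ only at $\sigma=1/T<1/2$. Outside a fixed compact neighborhood of that point in $(0,1/2)$, it is at most $1/T-c$. Inside the neighborhood, $\sin2\pi\sigma\ge c$. The lower bound follows.

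**Upper bound on the gap.** We may assume that $\kappa$ is large. Put $\varepsilon=3/\sqrt\kappa$ and $h=|z|^2/(2\kappa)$. We construct an admissible function in two steps.

*Step 1: A function within $\varepsilon$ of $U_\infty$ on a large half-disc.* Since $\log|1-z/s|\le\kappa h/s^2-x/s$, we have

$$b_\infty-b_\kappa\le D(h,x):=\big(h-x-x\log(h/x)\big)\mathbf 1\{x<h\}.$$

Here $D(1/2,x)=1/2-\theta(x)$ and $0\le\partial_hD\le1$. Therefore

$$U_\infty\le1/2+b_\kappa+(h-1/2)_+.\tag{C.1}$$

Let

$$\chi=\frac{(h-1/2+\varepsilon)_+^2}{4\varepsilon}\ge(h-1/2)_+,\qquad F=U_\infty-\varepsilon\theta-\chi.$$

The function $F$ has a locally Lipschitz gradient. Almost everywhere in $\{h<1\}$,

$$\Delta\chi\le\frac2{\kappa\varepsilon}=\frac2{3\sqrt\kappa}\le\min\Big\{2\varepsilon,\frac1{\sqrt{2\kappa}}\Big\}\le\Delta(U_\infty-\varepsilon\theta).$$

So $F$ is subharmonic there. By (C.1), $F\le1/2+b_\kappa$, and on $\{h=1\}$ we have $F\le b_\kappa+1-1/(16\varepsilon)<b_\kappa$.

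Define $V_0=\max\{F,b_\kappa\}$ on $\{h<1\}$ and $V_0=b_\kappa$ elsewhere. By gluing, $V_0$ is admissible. It satisfies $V_0\ge U_\infty-\varepsilon$ on $\{h\le1/2\}$.

*Step 2: Improvement near the real axis.* Put $Y=\sqrt{\kappa-1}$. The rectangle $\Omega=\{0<x<1,\ |y|<Y\}$ lies in $\{h\le1/2\}$. On its closure let

$$e_1=\frac{\cosh2\pi y}{\cosh2\pi Y},\qquad e_2=\frac{\cosh4\pi y}{\cosh4\pi Y},\qquad t=(x-1/2)_+,$$

$$d=\varepsilon\,(4e_1\sin2\pi x+2e_2\cos4\pi x)+t^2/2.$$

The expression in parentheses is harmonic. Hence $\Delta d=\mathbf 1\{x>1/2\}\le\Delta U_\infty$, and $U_\infty-d$ is subharmonic in $\Omega$.

Note that $e_1^2/2\le e_2\le e_1\le1$. With $s=\sin2\pi x$, the expression in parentheses equals $2e_2+4e_1s-4e_2s^2$. This is at least $2e_2$ if $x\le1/2$, and at least $2e_2-16\pi e_1t$ otherwise. Moreover,

$$16\pi\varepsilon e_1t\le t^2/4+512\pi^2\varepsilon^2e_2.$$

For large $\kappa$ we conclude that $d\ge\varepsilon e_2+t^2/4$. In particular, $d\ge0$ on $\overline\Omega$, and $d\ge\varepsilon$ on the three sides of $\Omega$ that lie in $\Pi$.

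We can therefore replace $V_0$ by $\max\{V_0,U_\infty-d\}$ in $\Omega$. The result is admissible by gluing and (C.1). Evaluation at $z=1/T$ gives

$$\frac1T-\alpha(\kappa,T)\le d(1/T)\le\frac{6\varepsilon}{\cosh2\pi Y}\le C\kappa^{-1/2}e^{-2\pi\sqrt\kappa}.\qquad\Box$$

## Appendix D. Proof of the Lower Bound in Proposition 1

*Step 1: Two-point bound.* Let $\nu_*(d\lambda)=\frac12\lambda^{-3/2}\mathbf 1\{\lambda\ge1\}d\lambda$, which is a probability measure, and let $Q_*=Q_{\nu_*}$. A gamma variable with integer shape $j\ge1$ and unit scale lies in $[1,4j]$ with probability at least $e^{-1}-1/4$. It follows that

$$Q_*(k)\ge ck^{-5/2},\qquad Q_*(r)\ge c(m+1)^{-3/2}r^{1/2}.\tag{D.1}$$

Write $\|g\|_*^2=\int_{\mathcal X}g^2Q_*$. For a finitely supported signed measure $\mu$ on $(0,\infty)$ with total variation norm $\|\mu\|_1$, put

$$\|\mu\|=\max\{\|\mu\|_1,\ \sqrt n\,\|Q_\mu/Q_*\|_*\},\qquad\omega=\sup_{\|\mu\|\le1}\int J\,d\mu.$$

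By (D.1), the norm is finite and $\|\delta_1\|\le C\sqrt n$ uniformly in $m$. Thus $cn^{-1/2}\le\omega\le T$.

Suppose $\|\mu\|\le1$, and let $\mu_\pm$ be its positive and negative parts. The measures $\nu_\pm=\frac n2(\nu_*+\mu_\pm)$ have mass at most $n$, and

$$\int_{\mathcal X}\Big(\sqrt{Q_{\nu_+}}-\sqrt{Q_{\nu_-}}\Big)^2\le\frac n8\int_{\mathcal X}\frac{Q_\mu^2}{Q_*}\le\frac18.$$

The two laws of the data therefore have Hellinger affinity at least $e^{-1/16}$. Their targets differ by $\frac n2\int J\,d\mu$. Le Cam's two-point inequality gives

$$R_n(\rho,T)\ge cn\omega\ge c\sqrt n.\tag{D.2}$$

This proves the lower bound whenever $\alpha=1/2$. By Proposition 2, we may now assume that

$$T>2,\qquad\text{or}\qquad T\le2\ \text{ and }\ \kappa\le\kappa_2+1.\tag{D.3}$$

In the first case we use $b_\kappa(\sigma)\le\sigma\log2$, and in the second $b_\kappa(\sigma)\le C\log(2+\sigma)$. In both cases,

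$$b_\kappa(\sigma)-\sigma\log T\le C-c\sigma,\qquad(\sigma>0).\tag{D.4}$$

So $A=A(\kappa,T)$ is finite, and $A\ge A(0,T)>0$. It remains to prove that $\omega\ge\ell^{-C}n^{-A}$.

*Step 2: Duality.* The map $\mu\mapsto(\mu,\sqrt n\,Q_\mu/Q_*)$ is an isometry into the product of the space of measures and $L^2(Q_*)$, equipped with the maximum norm. Extend the functional $\int J\,d\mu$ to this product by the Hahn–Banach theorem, and evaluate the extension at the images of point masses. This gives a real function $g$ with

$$\|g\|_*\le\omega\sqrt n,\qquad\sup_{\lambda>0}|\beta_g(\lambda)|\le\omega.$$

Apply the Cauchy–Schwarz inequality to (2.1), using (A.7) and (D.1). The resulting sum and integral are controlled by $\sum k^{-5/4}$ and $\int_0^1r^{-3/4}dr$. Hence

$$|H_g(p-\eta)|\le C\omega\sqrt n\,(1+|p|)e^{b_m(p)},\qquad(\operatorname{Re}p\ge0,\ 0\le\eta\le1/8).\tag{D.5}$$

The same bound holds for $H_{|g|}$. The convergence is locally uniform, so $H_g$ and the function $G$ in (2.2) are analytic for $\operatorname{Re}p>-1/8$. This includes the case $m=\infty$.

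By (D.5) for $|g|$, with $p=0$ and $\eta=1/8$, we have $\int|\beta_g|\lambda^{-7/8}d\lambda\le C\omega\sqrt n$. For $1/\ell\le\eta\le3/\ell$, splitting the integral at $\lambda=n^8$ gives

$$\int_0^\infty|\beta_g|\lambda^{\eta-1}d\lambda\le\frac{\omega n^{8\eta}}\eta+Cn^{8\eta-1}\omega\sqrt n\le C\ell\omega.$$

From (2.2) and Stirling's formula,

$$|1-G(-\eta+iy)|\le C\ell\omega(1+|y|)^2e^{\pi|y|/2},\qquad(1/\ell\le\eta\le3/\ell).\tag{D.6}$$

*Step 3: Differentiation.* Let $W(p)=T^pG'(p-2/\ell)$. Apply Cauchy's estimate on circles of radius $1/\ell$, first to $1-G$ using (D.6), and then to $G$ using (D.5) and (A.3). We obtain

$$|W(iy)|\le C\ell^2\omega(1+|y|)^2e^{\pi|y|/2},\qquad|W(p)|\le C\ell\omega\sqrt n\,(1+|p|)^Ce^{b_m(p)}\quad(p\in\Pi).$$

Recall that $m=\kappa\ell$. For a sufficiently large $C$, the function

$$V(z)=\frac1\ell\log\frac{|W(\ell z)|}{C\ell^2\omega\,|1+\ell z|^C}$$

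is therefore $\kappa$-admissible or identically $-\infty$. In either case $V\le U_\kappa$, which gives

$$|W(\sigma)|T^{-\sigma}\le C\ell^2\omega(1+\sigma)^C\min\{n^A,\ e^{C\ell-c\sigma}\},\qquad(\sigma>0).$$

The second term in the minimum comes from (D.4). By (D.4) and (D.5), $G(\sigma)\to0$ as $\sigma\to\infty$. Together with (D.6), this yields

$$1-C\ell\omega\le|G(-2/\ell)|\le\int_0^\infty|W(\sigma)|T^{-\sigma}d\sigma\le\ell^C\omega n^A.$$

Hence $\omega\ge\ell^{-C}n^{-A}$, and (D.2) completes the proof. $\Box$

## Appendix E. Proof of the Upper Bound in Proposition 1

It suffices to treat the case in which (D.3) holds and $m\le\ell^2$. The other cases follow from the monotonicity of $R_n$ in $\rho$. If $T\le2$, replace $m$ by $\lceil\kappa_2\ell\rceil$, which leaves $\alpha=1/2$. If $T>2$, replace $m$ by $\lfloor\ell^2\rfloor$, which changes $\alpha$ by at most $1/\ell$ by Proposition 3. Write $A=A(\kappa,T)$.

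We use the following case of the Ohsawa–Takegoshi theorem [9]. *There is an absolute constant $C_0$ such that, for every subharmonic $\phi$ on the unit disc with $\phi(0)>-\infty$, some analytic $F$ satisfies $F(0)=1$ and $\int|F|^2e^{-\phi}\le C_0e^{-\phi(0)}$, the integral being with respect to area.*

*Step 1: Construction of the derivative.* Choose an admissible $V$ and $\sigma_0>0$ with $V(\sigma_0)-\sigma_0\log T\ge A-1/\ell$. Since $A\ge A(0,T)>0$, (A.5) and (D.4) imply $c\le\sigma_0\le C$.

Put $v(p)=\ell V(p/\ell)$ and $p_1=\ell\sigma_0$. Transfer the theorem to $\Pi$ by the map $p\mapsto(p-p_1)/(p+p_1)$. We get an analytic $f$ with $f(p_1)=1$ and

$$\int_\Pi|f|^2e^{-v}\frac{4p_1^2}{|p+p_1|^4}\le C_0e^{-v(p_1)}.$$

The submean inequality gives, for $\operatorname{Re}p\ge-1/2$,

$$e^{v(p_1)}|f(p+2)|^2\le C\ell^2(1+|p|)^4\exp\Big(\max_{|q-p-2|\le1}v(q)\Big).\tag{E.1}$$

By admissibility and (A.3), the maximum is at most $\ell/2+b_m(p+1/2)+C\log(2+|p|)$. If also $\operatorname{Re}p\le0$, it is at most $\pi|\operatorname{Im}p|/2+C\log\ell$ by (A.5).

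For a sufficiently large constant integer $K$, define

$$W(p)=[\ell(p+2)]^{-K}e^{v(p_1)}f(p+2)\overline{f(\bar p+2)}.$$

This function is analytic for $\operatorname{Re}p>-2$ and nonnegative on the real axis. It satisfies

$$|W(p)|\le\sqrt n\,(1+|p|)^{-3}e^{b_m(p+1/2)},\qquad(\operatorname{Re}p\ge-1/2),\tag{E.2}$$

$$|W(p)|\le(1+|p|)^{-3}e^{\pi|\operatorname{Im}p|/2},\qquad(-1/2\le\operatorname{Re}p\le0).\tag{E.3}$$

By (A.6), $v\le v(p_1)+C$ within distance two of $p_1$. So (E.1) gives $|W|\le\ell^CW(p_1-2)$ on the unit disc centered at $p_1-2$. By Cauchy's estimate, $W\ge W(p_1-2)/2$ on a real interval of length $\ell^{-C}$ about that point. Since $W(p_1-2)=(\ell p_1)^{-K}e^{v(p_1)}$, we obtain

$$Z:=\int_0^\infty W(\sigma)T^{-\sigma}d\sigma\ge\ell^{-C}n^A.\tag{E.4}$$

The integral is finite by (E.2) and (D.4).

*Step 2: Integration.* Define

$$G(p)=1-\frac1Z\int_0^pW(q)T^{-q}dq,\qquad H(p)=\frac{T^{p+1}}{p+1}G(p),\qquad M=1+\frac{\sqrt n}Z.$$

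By (E.2), (A.2) and (D.4), $G$ tends to zero along each horizontal ray to the right. We claim that

$$|H(p)|\le\ell^CM(1+|p|)^{-3}e^{b_m(p+1/2)},\qquad(\operatorname{Re}p\ge-1/2).\tag{E.5}$$

Put $\Phi(p)=b_m(p+1/2)-\operatorname{Re}(p+1/2)\log T$. Then $|G'(p)|\le CM(1+|p|)^{-3}e^{\Phi(p)}$.

If $T>2$, then $\Phi$ decreases at rate at least $c$ along the horizontal ray from $p$, by (A.2). If $T\le2$, then $m\le C\ell$, and (A.1) gives the same conclusion for $|p|\ge C_1\ell$ with a suitable constant $C_1$. In these cases, integration along the ray proves (E.5).

Now let $|p|<C_1\ell$. Move vertically from $p$ to the real axis, which does not increase $\Phi$ by (A.2). On $[-1/2,\infty)$ the function $\Phi$ is concave. We can therefore continue either to $+\infty$ or to $-1/2$ without increasing $\Phi$. The integral of $|G'|$ along this path is at most $CMe^{\Phi(p)}$.

If the path ends at $+\infty$, then $G$ vanishes at its end. If it ends at $-1/2$, then $\Phi(p)\ge\Phi(-1/2)=0$, and $|G(-1/2)|\le CM$ by (E.3). In both cases $|G(p)|\le CMe^{\Phi(p)}$. As $|p|<C_1\ell$, this proves (E.5).

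*Step 3: The estimator.* Define

$$g(k+1)=\frac{k+1}{2\pi i}\oint_{|q-k|=k+1/2}\frac{H(q)\,dq}{(q-k)\gamma_k(q)},\qquad(0\le k<m),$$

$$g(r)=\frac1{2\pi i}\int_{-1/2-i\infty}^{-1/2+i\infty}\frac{H(q)}{\gamma_m(q)}\,r^{-q-1}dq,\qquad(0<r\le1).$$

These values are real because $H(\bar q)=\overline{H(q)}$. By (A.8), (E.5) and $m\le\ell^2$, we have $|H(q)/\gamma_k(q)|\le\ell^CM(1+|q|)^{-2}$ on the respective contours. For $k=m$ this also holds for all large $|q|$ with $\operatorname{Re}q\ge-1/2$. Hence $|g(k)|\le\ell^CM$ and $|g(r)|\le\ell^CMr^{-1/2}$. Plancherel's theorem in the variable $\log r$ then gives

$$\int_{\mathcal X}g^2\le\ell^CM^2.\tag{E.6}$$

We verify that $H_g=H$ for $\operatorname{Re}p>-1/2$. Insert Newton's identity

$$\frac1{q-p}=\sum_{k=0}^{m-1}\frac{\gamma_k(p)}{(q-k)\gamma_k(q)}+\frac{\gamma_m(p)}{(q-p)\gamma_m(q)}$$

into Cauchy's formula for $H(p)$ on a large half-disc in $\operatorname{Re}q\ge-1/2$. The $k$th term has poles only at $0,\dots,k$, and it contributes $g(k+1)\gamma_k(p)/(k+1)$. In the last term, the integral over the arc tends to zero. Since $1/(p-q)=\int_0^1r^{p-q-1}dr$, the downward integral over the line equals $\gamma_m(p)\int_0^1g(r)r^pdr$. The total is (2.1), as required.

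*Step 4: Bias and variance.* Identity (2.2) holds for $-1/2<\operatorname{Re}p<0$. By (E.3), on the closure of this strip,

$$|1-G(p)|\le CZ^{-1}|p|(1+|p|)^{-3}e^{\pi|\operatorname{Im}p|/2}.$$

Stirling's formula gives $|p\Gamma(-p)|\le C(1+|p|)e^{-\pi|\operatorname{Im}p|/2}$ there. The right side of (2.2) is thus bounded by $CZ^{-1}(1+|p|)^{-3}$, and it is analytic at $p=0$ because $G(0)=1$.

Apply Mellin inversion on $\operatorname{Re}p=-1/4$ and move the contour to $\operatorname{Re}p=0$. This gives $|\beta_g(\lambda)|\le C/Z$ for all $\lambda>0$, and for $\lambda=0$ by continuity.

For $\Lambda\le n$, the absolute bias is therefore at most $Cn/Z$. Since $Q_\lambda\le1$, the variance is at most $n\ell^CM^2$ by (E.6). From (E.4),

$$R_n(\rho,T)\le\ell^C\big(\sqrt n+n/Z\big)\le\ell^Cn^{1-\min\{1/2,A\}}.\qquad\Box$$

## Appendix F. Proof of Proposition 4

Write $\kappa=(\rho_n-1)/\ell$. By Proposition 1, the sequence is nearly lossless if and only if

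$$\alpha(\infty,T)-\alpha(\kappa,T)=O(\ell^{-1}\log\ell).\tag{F.1}$$

For $T\le2$, Proposition 2 and (B.1) show that (F.1) is equivalent to $(\kappa_T-\kappa)_+=O(\ell^{-1}\log\ell)$. This is (a).

For $T>2$, Proposition 3 and monotonicity show that (F.1) forces $\kappa\to\infty$. With $s=2\pi\sqrt\kappa$, condition (F.1) is then equivalent to $e^{-s}/s=O(\ell^{-1}\log\ell)$. The function $e^{-s}/s$ is decreasing. At $s=\log\ell-2\log\log\ell-a$, with $a$ fixed, it equals $(e^a+o(1))\ell^{-1}\log\ell$. So (F.1) holds if and only if $s\ge\log\ell-2\log\log\ell-O(1)$, which is (b). $\Box$
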